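# How Much Unknown Noise Can Independent Component Analysis Ignore?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and Bickel proved, under second moment conditions, that characteristic-function based independent component analysis (ICA) has error $O_P(n^{-1/2}+r)$ when noise of small scale $r$ is added. We ask how much of the term $r$ is unavoidable. The dimension and the source laws are fixed. The noise is independent of the sources, but its law is unknown and may be non-Gaussian with dependent coordinates. First, if $r\to0$, the noise has $p$ moments, and no source is Gaussian, then the error $O_P(n^{-1/2}+r^p)$ is attainable with no moment condition on the sources. For some sources this order is optimal. Second, let the noise be small but fixed, with an exponential moment of order $\gamma$. Let $\omega$ be the largest half-width of a strip about the real axis in which the characteristic function of some source is analytic and zero-free. The mixing matrix is identifiable if $\gamma>\omega$ and is not if $\gamma<\omega$. Third, if the sources have an exponential moment of order above $\gamma$, the exponent of the minimax rate tends to $\min\{1/2,(1-\omega/\gamma)_+\}$ as the noise level decreases. The upper bound comes from a new algorithm based on the complex zeros of the empirical characteristic function.**

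***Index Terms*—Characteristic function, identifiability, independent component analysis, minimax rate, non-Gaussian noise, zero-free strip.**

## I. Introduction

Independent component analysis (ICA) recovers a linear mixture from the independence of its sources [5], [9]. Measured signals also carry noise, which leads to the model

$$\mathbf X=A\mathbf S+\boldsymbol\xi. \tag{1}$$

Here $\mathbf S=(S_1,\dots,S_m)^T$ has independent nondegenerate components, $m\ge2$, $A$ is nonsingular, and $\boldsymbol\xi$ is independent of $\mathbf S$. We observe $n$ independent copies of $\mathbf X$.

Most of the theory for (1) gives the noise a structure. Gaussian noise can be removed through cumulants or the logarithm of the characteristic function (cf.) [10], [14], [16]; see [7] for identifiability in that case. Non-Gaussian noise can be handled when some of its coordinates are independent [2], [8].

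Chen and Bickel [4, Th. 2] assumed instead only that the noise is small. They set $\boldsymbol\xi=r\mathbf N$ with $r=r(n)\to0$ and studied the characteristic-function estimator (CHFICA) of [6]. When sources and noise have finite variances, they bounded its error by $O_P(n^{-1/2}+r)$. Noise of scale $n^{-1/2}$ can therefore be ignored. We ask how large the noise can be before it *must* affect the rate. To our knowledge, this has not been studied.

For non-Gaussian sources and noise with $p$ moments, we show that the scale $n^{-1/(2p)}$ can be tolerated, and in general no more (Theorem 1). With an exponential moment of order $\gamma$, the noise need not vanish at all. The answer then depends on a width $\omega$ determined by the complex zeros and singularities of the source cfs. For sufficiently small fixed noise, Theorems 2 and 3 give the following. The last column assumes that the sources have an exponential moment of order above $\gamma$, and refers to the limit of small noise level.

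| Noise tail | $A$ identifiable? | Best exponent $\alpha$ in the rate $n^{-\alpha}$ |
|---|---|---|
| $\gamma<\omega$ | no | $0$ |
| $\omega<\gamma\le2\omega$ | yes | $1-\omega/\gamma$ |
| $\gamma>2\omega$ | yes | $1/2$, attained |

Several ingredients have precedents. Noise changes a cumulant of order $k$ by $O(r^k)$, which motivates Theorem 1. Cumulant methods [3], however, need moments of the sources and nonvanishing cumulants. Eliminating functions of linear forms by differentiation comes from the proof of the Darmois–Skitovich theorem [9]. Compactly supported cfs. are a classical source of nonuniqueness [12]. Zeros of a transform survive convolution, a fact used for blind deconvolution in [11]. Complex zeros also enter the identifiability condition of [8]. Closest to our algorithm, Xiao *et al.* [15] use a known real zero of a source cf. to locate that source under independent interference. We use unknown complex zeros of any multiplicity, and we prove that their distance from the real axis limits every estimator.

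Section II treats vanishing noise. Section III gives the identifiability threshold for fixed noise, and Section IV gives the algorithm and the rates. Section V concludes. The construction behind the lower bounds of Sections III and IV is in the Appendix.

Let $\mathcal A$ be the set of nonsingular $m\times m$ matrices with unit columns. We assume $A=[a_1,\dots,a_m]\in\mathcal A$, which fixes the scale of the sources. For $B=[b_1,\dots,b_m]$ with unit columns, put

$$d(A,B)=\min_{\pi,\pm}\max_j\|a_j\pm b_{\pi(j)}\|,$$

the minimum being over permutations and signs. Rates for $d$ carry over to the row-normalized unmixing matrix, up to order and signs.

The source laws are fixed throughout. Every $O_P$ or $o_P$ statement holds along all sequences of mixing matrices converging in $\mathcal A$ and all sequences of noise laws in the stated class. We usually omit the index $n$. The cfs. of $S_j$, $\boldsymbol\xi$, and $\mathbf X$ are $c_j$, $c_\xi$, and $c_X$, and $\hat c$ is the empirical cf. of $\mathbf X$. The product $z\cdot x$ is bilinear, Log is the principal logarithm, and $c,C$ are positive constants.

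We use three classical facts.

- **(F1)** If the cf. of $S$ agrees near $0$ with a function holomorphic in $|w|<\gamma$, then $Ee^{\beta|S|}<\infty$ for all $\beta<\gamma$, and the cf. is holomorphic in $|\mathrm{Im}\,w|<\gamma$ [12, Ch. 7].
- **(F2)** A nondegenerate cf. that equals the exponential of a polynomial near $0$ is Gaussian (Marcinkiewicz; see [9], [12]).
- **(F3)** Suppose that two models have $d(A,A')\ge2\eta$ and that their $n$-samples are within $V$ in total variation. Then every estimator has error at least $\eta$ with probability at least $(1-V)/2$ under one of them [13, Ch. 2].

## II. Statistical Properties Under Vanishing Noise

### A. Extension of the Characteristic-Function Contrast

CHFICA looks for coordinates in which $\hat c$ factorizes. We take logarithms and allow an extra term for the noise.

Let $D_\rho=\{t\in\mathbb R^m:\|t\|\le\rho\}$, and let $\|\cdot\|_\rho$ be the norm of $L^2(D_\rho)$. Fix $\rho_1\le1$. Let $\hat\rho$ be the largest of $\rho_1,\rho_1/2,\rho_1/4,\dots$ such that $|\hat c-1|\le1/2$ on $D_{\hat\rho}$. For a family $\mathcal H$ of continuous functions, define

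$$\hat\Delta(B)=\inf_{g_1,\dots,g_m,\ h\in\mathcal H}\Big\|\mathrm{Log}\,\hat c(t)-\sum_lg_l(b_l\cdot t)-h(t)\Big\|_{\hat\rho}^2, \tag{2}$$

where the $g_l:\mathbb R\to\mathbb C$ are continuous. Let $\hat A=[\hat a_1,\dots,\hat a_m]$ minimize $\hat\Delta$ over $\mathcal A$ to within $1/n$. Since $\hat\Delta$ is upper semicontinuous, $\hat A$ can be chosen measurably from a countable dense set.

Call $\rho$ *admissible* if no $c_j$ vanishes on $[-\rho,\rho]$. On that interval let $\psi_j$ be the continuous logarithm of $c_j$ with $\psi_j(0)=0$, and put $\Psi_A(t)=\sum_j\psi_j(a_j\cdot t)$.

**Lemma 1:** Suppose that the noise laws are tight. Suppose also that, on $D_{\rho_1}$, $|c_\xi-1|\le1/2$ and $\mathrm{Log}\,c_\xi$ is uniformly within $\tau_n$ of a member of $\mathcal H$. Then, with probability tending to one, $\hat\rho$ lies in a fixed finite set of admissible radii, and there are $g_l$ and $h\in\mathcal H$ with

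$$\Big\|\Psi_A-\sum_lg_l(\hat a_l\cdot t)+\mathrm{Log}\,c_\xi-h\Big\|_{\hat\rho}=O_P(n^{-1/2}+\tau_n). \tag{3}$$

*Proof:* The laws of $\mathbf X$ are tight, $E|\hat c(t)-c_X(t)|^2\le1/n$, and $|e^{it\cdot x}-e^{it'\cdot x}|\le\min(2,\|t-t'\|\|x\|)$. Hence the functions $c_X$ are equicontinuous, and a finite net gives $\sup_{D_1}|\hat c-c_X|=o_P(1)$.

With probability tending to one, $\hat\rho$ is therefore bounded below and $|c_X-1|\le3/4$ on $D_{\hat\rho}$. Taking $t$ parallel to $a_j$ shows that $\hat\rho$ is admissible. Since Log is Lipschitz on $|w-1|\le3/4$,

$$\|\mathrm{Log}\,\hat c-\Psi_A-\mathrm{Log}\,c_\xi\|_{\hat\rho}=O_P(n^{-1/2}).$$

Thus $\hat\Delta(A)^{1/2}$, and hence $\hat\Delta(\hat A)^{1/2}$, is $O_P(n^{-1/2}+\tau_n)$. The triangle inequality gives (3). ∎

We next remove the functions $g_l$. Let $s_{jl}=\{1-(a_j\cdot b_l)^2\}^{1/2}$, and choose a unit vector $v_{jl}\perp b_l$ with $a_j\cdot v_{jl}=s_{jl}$. Let $W_j$ be the $j$th row of $A^{-1}$. For $k\ge1$, set

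$$L_j=\partial_{W_j}^k\prod_{l=1}^m\partial_{v_{jl}},$$

where $\partial_v$ is the derivative in direction $v$. For continuous $f$ and a unit vector $a$, we have $\partial_v[f(a\cdot t)]=(a\cdot v)\,\partial_a[f(a\cdot t)]$ as distributions. Therefore, inside $D_\rho$,

$$L_j\Big[\Psi_A-\sum_lg_l(b_l\cdot t)\Big]=\Big(\prod_ls_{jl}\Big)\,\partial_{a_j}^{k+m}[\psi_j(a_j\cdot t)]. \tag{4}$$

No smoothness of $\psi_j$ is needed here.

**Lemma 2:** Let $\rho$ be admissible. Suppose that no source is Gaussian, or that one is Gaussian and $k=2$. Then

$$d(A,B)\le C\|R\|_\rho,\qquad R=\Psi_A-\sum_lg_l(b_l\cdot t)-P(t),$$

for all $B\in\mathcal A$, all continuous $g_l$, and all polynomials $P$ of degree less than $k$. The constant is locally uniform in $A$.

*Proof:* Since $d$ is bounded, we may assume that $\|R\|_\rho$ is small.

If $S_j$ is non-Gaussian, then $\partial_{a_j}^{k+m}[\psi_j(a_j\cdot t)]\ne0$ by (F2). Choose a smooth test function, supported inside $D_\rho$, on which this distribution is nonzero. The same test function works for nearby $A$. Apply (4) to it, use $L_jP=0$, and move the derivatives onto the test function. This gives

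$$\prod_ls_{jl}\le C\|R\|_\rho. \tag{5}$$

So each non-Gaussian column $a_j$ is close to some $\pm b_l$. Different $j$ require different $l$, and we relabel so that $l=j$.

If one source is Gaussian, call it $S_m$, and take a unit vector $v\perp b_1,\dots,b_{m-1}$. Then $|a_j\cdot v|\le s_{jj}$ for $j<m$. Since $A$ is nonsingular, $|a_m\cdot v|\ge c$. The operator $\partial_v\partial_{v_{mm}}$ annihilates $P$ and every $g_l(b_l\cdot t)$. It maps $\psi_m(a_m\cdot t)$ to the constant $-\mathrm{Var}(S_m)(a_m\cdot v)s_{mm}$. Using a fixed test function of integral one, we obtain

$$s_{mm}\le C\Big(\|R\|_\rho+\sum_{j<m}s_{jj}\Big). \tag{6}$$

In both cases all the $s_{jj}$ are small, so $s_{jl}\ge c$ for $l\ne j$. Now (5), followed by (6) if needed, gives $s_{jj}\le C\|R\|_\rho$ for every $j$. Finally, $d(A,B)\le\sqrt2\max_js_{jj}$. ∎

### B. Convergence Rates

**Theorem 1:** Let $p>0$ and $\boldsymbol\xi=r\mathbf N$, where $E\|\mathbf N\|^p\le1$ and $r=r(n)\to0$.

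i) Suppose that no source is Gaussian and $k\ge1$, or that one is Gaussian and $k=2$. Take $\rho_1=1$, and let $\mathcal H$ be the polynomials of degree less than $k$. Then

$$d(\hat A,A)=O_P\big(n^{-1/2}+r^{\min(p,k)}\big).$$

ii) Let $S_1$ be Poisson with mean one, and let $S_2$ have density proportional to $\{\sin(x/4)/x\}^4$. For large $n$, every estimator has error at least $c(n^{-1/2}+r^p)$ with probability at least $1/4$, for some $A$ near the identity and some such noise. This holds even if the source laws are known.

iii) If some source is Gaussian, the same lower bound holds with $cr^2$ in place of $c(n^{-1/2}+r^p)$, whatever the other sources are.

For non-Gaussian sources, any $k\ge p$ thus gives $\sqrt n$-consistency when $r=O(n^{-1/(2p)})$. Part ii) shows that this range cannot be enlarged in general, even for sources of finite variance. Under the assumptions of [4, Th. 2(ii)], the choice $k=2$ already replaces $r$ by $r^2$.

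*Proof of i):* Put $\tau=E\min(\|\boldsymbol\xi\|,1)^k\le r^{\min(p,k)}$. Let $c_0$ be the cf. of $\boldsymbol\xi\,1\{\|\boldsymbol\xi\|\le1\}$. On $D_1$ we have $|c_\xi-c_0|\le2\tau$ and $|c_0-1|\le\tau^{1/k}$.

A derivative of $c_0$ of order $l\le k$ is bounded by $\tau^{l/k}$. A $k$th derivative of $\mathrm{Log}\,c_0$ is a linear combination of products of such derivatives, of total order $k$, divided by powers of $c_0$. It is therefore $O(\tau)$. By Taylor's theorem, $\mathrm{Log}\,c_\xi$ is within $C\tau$ of a polynomial of degree less than $k$. Apply Lemmas 1 and 2. ∎

*Proof of ii):* Let $A^\pm$ be the identity with its first column replaced by $a^\pm=(\cos\theta,\pm\sin\theta,0,\dots,0)^T$. For small $\theta>0$ we have $d(A^+,A^-)=2\sin\theta$, and

$$\frac{c_1(a^+\cdot t)}{c_1(a^-\cdot t)}=\exp\{2ie^{it_1\cos\theta}\sin(t_2\sin\theta)\}.$$

Fix a real, even, smooth, compactly supported $\chi$ equal to one on $[-1,1]$. The function $2i\sin(t_2\sin\theta)\chi(t_2)$ is the Fourier transform of a real Schwartz function whose seminorms are $O(\theta)$. Hence

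$$2ie^{it_1\cos\theta}\sin(t_2\sin\theta)\chi(t_2)$$

is the Fourier transform of a signed measure $\nu=\nu_+-\nu_-$ on $\mathbb R^m$. This measure has total mass zero and satisfies $\int(1+\|x\|^p)\,d|\nu|\le C\theta$.

Let $\boldsymbol\xi^\pm$ be compound Poisson with jump measure $\nu_\mp$. Then

$$c_1(a^+\cdot t)\,c_{\xi^+}(t)=c_1(a^-\cdot t)\,c_{\xi^-}(t)\qquad\text{for }|t_2|\le1.$$

The function $c_2$ is a multiple of the fourfold convolution of the indicator of $[-1/4,1/4]$, so $c_2(t_2)=0$ for $|t_2|>1$. Thus $A^+\mathbf S+\boldsymbol\xi^+$ and $A^-\mathbf S+\boldsymbol\xi^-$ have the same law.

The number $K$ of jumps is Poisson with mean $\lambda\le C\theta$, so

$$E\|\boldsymbol\xi^\pm\|^p\le\lambda^{-1}EK^{p+1}\int\|x\|^p\,d\nu_\mp\le C\theta.$$

We may therefore take $\theta=cr^p$ in (F3).

For the other term, take $\boldsymbol\xi=0$. Under $A^\pm$ we have $X_1=S_1\cos\theta$ and $X_2=S_2\pm S_1\sin\theta$. Let $f$ be the density of $S_2$. The squared Hellinger distance between the two laws is at most $4\theta^2ES_1^2\int\{(\sqrt f)'\}^2\le C\theta^2$. For $\theta=cn^{-1/2}$ with $c$ small, the two samples are within $1/2$ in total variation. Apply (F3), and keep the larger of the two bounds. ∎

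*Proof of iii):* Let $S_1$ be Gaussian. The means and the covariances of $a^+S_1$ and $a^-S_1$ differ by $O(\theta)$. Use the negative and positive parts of the covariance difference as the covariances of Gaussian noises $\boldsymbol\xi^+$ and $\boldsymbol\xi^-$. Shift one noise to match the means. The two models then coincide, and $E\|\boldsymbol\xi^\pm\|^p\le C\theta^{p/2}$. Take $\theta=cr^2$. ∎

## III. Identifiability Under Fixed Noise

### A. The Zero-Free Strip

For $\gamma,\delta>0$, let $\mathcal N(\gamma,\delta)$ be the class of all noise laws such that

$$Ee^{\gamma|u\cdot\boldsymbol\xi|}\le1+\delta\quad\text{for every unit }u\in\mathbb R^m.$$

We call $\delta$ the noise level. The class is tight and weakly closed, hence weakly compact. Each of its cfs. is holomorphic in $\|\mathrm{Im}\,z\|<\gamma$. For $|\mathrm{Im}\,w|\le\gamma$ and real $y$, we have $|e^{iwy}-1|\le|w|(e^{\gamma|y|}-1)/\gamma$. It follows that, for real unit $u$,

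$$|c_\xi(wu)-1|\le\delta|w|/\gamma\qquad(|\mathrm{Im}\,w|\le\gamma). \tag{7}$$

For the sources, define

$$\omega_j=\sup\{\beta>0:\ Ee^{\beta|S_j|}<\infty,\ c_j(w)\ne0\text{ for }|\mathrm{Im}\,w|\le\beta\},\qquad\omega=\max_j\omega_j,$$

with $\sup\emptyset=0$. Uniform and heavy-tailed sources have $\omega_j=0$. Standard exponential and Laplace sources have $\omega_j=1$. A Bernoulli($q$) source has $\omega_j=|\log\{(1-q)/q\}|$. Gaussian and Poisson sources have $\omega_j=\infty$.

### B. The Identifiability Threshold

We call $A$ *identifiable in* $\mathcal N(\gamma,\delta)$ if equality in law of $A\mathbf S+\boldsymbol\xi$ and $B\mathbf S'+\boldsymbol\xi'$ implies $d(A,B)=0$. Here $B\in\mathcal A$, $\mathbf S'$ is any vector with independent components, and both noises range over the class.

**Theorem 2:**

i) Let $\delta\le1$. Suppose that, for each $j$, either $Ee^{\beta|S_j|}=\infty$ for some $\beta<\gamma$, or $c_j$ has a zero in

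$$G=\{w:|\mathrm{Im}\,w|<\gamma,\ |w|<\gamma/\delta\}.$$

This condition holds for all small $\delta$ when $\gamma>\omega$. Then $A$ is identifiable in $\mathcal N(\gamma,\delta)$. Moreover, $d(\hat A,A)=o_P(1)$ if (2) is used with $\rho_1=\min\{1,\gamma/(2\delta)\}$ and with $\mathcal H$ the logarithms of the cfs. in $\mathcal N(\gamma,\delta)$.

ii) Let $\gamma<\omega_j$ and $\delta>0$. Obtain $A'$ from $A$ by replacing $a_j$ with any sufficiently close unit vector. Then there are noises in $\mathcal N(\gamma,\delta)$ for which $A\mathbf S+\boldsymbol\xi$ and $A'\mathbf S+\boldsymbol\xi'$ have the same law.

*Proof of i):* Fix an admissible $\rho\le\rho_1$. Consider deterministic sequences $A_n\to A$, $B_n$, $g_{l,n}$, and noises $\boldsymbol\xi_n,\boldsymbol\xi_n'$ in the class, such that

$$\Big\|\Psi_{A_n}-\sum_lg_{l,n}(b_{l,n}\cdot t)+\mathrm{Log}\,c_{\xi_n}-\mathrm{Log}\,c_{\xi_n'}\Big\|_\rho\to0.$$

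We claim that $d(A_n,B_n)\to0$. Constant sequences and small $\rho$ then give identifiability. Lemma 1 with $\tau_n=0$, which applies by (7), gives consistency.

Passing to a subsequence, assume that $B_n\to B$, that the vectors $v_{jl}$ converge, and that the noises converge in law to $\boldsymbol\xi,\boldsymbol\xi'$ in the class. Take the distributional limit of (4) with $k=1$:

$$\Big(\prod_ls_{jl}\Big)\partial_{a_j}^{m+1}[\psi_j(a_j\cdot t)]=L_j(\mathrm{Log}\,c_{\xi'}-\mathrm{Log}\,c_\xi)=:F(t).$$

Suppose that $\prod_ls_{jl}\ne0$. Then $\psi_j^{(m+1)}(x)$ is a constant multiple of $F(xa_j)$ for real $x$ near zero.

The function $F$ is a sum of products of derivatives of the two noise cfs., divided by powers of those cfs. By (7), neither cf. vanishes at $wa_j$ for $w\in G$. Hence $w\mapsto F(wa_j)$ is holomorphic on the convex set $G$. Integrating $m+1$ times extends $\psi_j$ from a neighborhood of zero to a holomorphic function on $G$.

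Since $\delta\le1$, $G$ contains the disc $|w|<\gamma$. By (F1), $S_j$ has exponential moments of every order below $\gamma$. By the identity theorem, $c_j=e^{\psi_j}\ne0$ on $G$. This contradicts the hypothesis.

So every $a_j$ is parallel to a column of $B$. No two $a_j$ are parallel, and therefore $d(A,B)=0$. ∎

*Proof of ii):* Apply Theorem 4 of the Appendix to $S_j$ and $a_j$, with $\gamma<\beta=\gamma'<\omega_j$. Let $\theta$ be the distance between the two columns. Both noises satisfy $Ee^{\gamma\|\boldsymbol\xi\|}\le1+\delta/2+C\theta$, which is at most $1+\delta$ for small $\theta$. Add the remaining sources to both sides. ∎

## IV. New Residue-Based ICA Algorithm

### A. Description of the Algorithm

For a real unit vector $u$ and complex $w$, model (1) gives

$$\frac{\nabla c_X(wu)}{c_X(wu)}=\sum_ja_j\,\frac{c_j'(w\,u\cdot a_j)}{c_j(w\,u\cdot a_j)}+\frac{\nabla c_\xi(wu)}{c_\xi(wu)}. \tag{8}$$

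By (7), the noise term has no pole in $G$. A zero $\zeta$ of $c_j$ with multiplicity $n_\zeta$ contributes a pole at $w=\zeta/(u\cdot a_j)$ with residue $n_\zeta a_j/(u\cdot a_j)$. This residue is parallel to $a_j$, and the noise does not enter it.

Choose a window $Z=\{w:|w|\le T,\ |\mathrm{Im}\,w|\le\beta\}$. Draw $u_1,u_2,\dots$ independently and uniformly from the unit sphere, independently of the data. For $u=u_1,\dots,u_n$ in turn, do the following.

1. Find the zeros of $w\mapsto\hat c(wu)$ in $Z$. Link zeros that are within $1/\log n$ of each other, and form the connected groups.
2. For each group, let $v$ be the real part of the sum of the residues of $\nabla\hat c(wu)/\hat c(wu)$. Since $u\cdot v$ counts the zeros in the group, $v\ne0$.
3. Keep $v/\|v\|$ unless it is within $1/\log n$, up to sign, of a vector already kept.

Stop when $m$ vectors have been kept, and use them as the columns of $\tilde A$. If this never happens, let $\tilde A$ be the identity. The only tuning parameters are $T$ and $\beta$.

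### B. Convergence Rates

Let $\alpha(\gamma,\delta)$ be the supremum of the $\alpha\ge0$ for which some estimator has error $O_P(n^{-\alpha})$ over $\mathcal N(\gamma,\delta)$. This estimator may use the source laws.

**Theorem 3:** Suppose that $Ee^{\gamma'|S_j|}<\infty$ for some $\gamma'>\gamma$ and all $j$.

i) Let $\beta<\gamma$, and suppose that each $c_j$ has a zero in the interior of $Z$. If $\delta\le\gamma/(2T)$, then over $\mathcal N(\gamma,\delta)$,

$$d(\tilde A,A)=O_P\big(n^{-\min(1/2,\ 1-\beta/\gamma)}\big).$$

ii) For every $\delta>0$,

$$\alpha(\gamma,\delta)\le\alpha^*:=\min\{1/2,\ (1-\omega/\gamma)_+\}.$$

iii) We have $\alpha(\gamma,\delta)\to\alpha^*$ as $\delta\downarrow0$. Equality holds for all small $\delta$ if $\gamma>2\omega$, or if every $c_j$ has a zero $\zeta$ with $|\mathrm{Im}\,\zeta|\le\omega<\gamma$.

*Proof of i):* We first bound the sampling error. Let $0<\beta'<\gamma$ and $q=\min(2,\gamma/\beta')$. For $\|\mathrm{Im}\,z\|\le\beta'$,

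$$E|e^{iz\cdot\mathbf X}|^q\le(1+\delta)\prod_jEe^{\gamma|S_j|}.$$

Independent centered real variables satisfy $E|\sum Y_l|^q\le2\sum E|Y_l|^q$ for $1\le q\le2$ [1]. Hence $E|\hat c(z)-c_X(z)|\le Cn^{-(1-1/q)}$. Cauchy's formula on finitely many polydiscs now gives, for each compact $K\subset\{\|\mathrm{Im}\,z\|<\beta'\}$,

$$\sup_K\big(|\hat c-c_X|+\|\nabla\hat c-\nabla c_X\|\big)=O_P\big(n^{-\min(1/2,\ 1-\beta'/\gamma)}\big). \tag{9}$$

Next we fix the directions. Let the mixing matrices be $A_n\to A$. Each $c_j$ has finitely many zeros $\zeta$ in $Z$, all nonzero. For almost every $u$, the points $\zeta/(u\cdot a_j)$ are defined, avoid $\partial Z$, and are distinct for distinct pairs $(j,\zeta)$. Indeed, the law of $u\cdot a_j$ has no atoms. A coincidence between two sources requires $u\cdot(\zeta a_l-\zeta'a_j)=0$, which is a nontrivial linear condition on $u$.

If $|u\cdot a_j|$ is close to one, at least one point of source $j$ is interior to $Z$. Almost surely, therefore, finitely many directions $u_1,\dots,u_J$ supply such a point for every source. We condition on the sequence of directions. It suffices to prove the conditional bound, since conditional tightness implies tightness by dominated convergence.

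Fix $u\in\{u_1,\dots,u_J\}$. The set $Z$ is convex and symmetric, so $w\in Z$ implies $w\,u\cdot a_{j,n}\in Z$. Also $|c_\xi(wu)|\ge1/2$ on $Z$ by (7). For large $n$, it follows that

$$|c_X(wu)|\ge c\prod_{j,\zeta}\Big|w-\frac{\zeta}{u\cdot a_{j,n}}\Big|^{n_\zeta}\qquad(w\in Z). \tag{10}$$

Around those points $\zeta/(u\cdot a_j)$ that lie in $Z$, fix small disjoint closed discs in the interior of $Z$.

Apply (9) with $\beta<\beta'<\gamma$. By (10), every zero of $\hat c(wu)$ in $Z$ is within $o_P(1/\log n)$ of one of the points $\zeta/(u\cdot a_{j,n})$ in these discs. By Rouché's theorem, with probability tending to one each disc contains such a zero. The groups of Step 1 then correspond exactly to the discs.

The residue sum of a group is $(2\pi i)^{-1}\oint\nabla\hat c(wu)/\hat c(wu)\,dw$ around its disc. On that circle, $|c_X(wu)|$ is bounded below and $|\mathrm{Im}\,w|<\beta$. By (8), and by (9) with $\beta'=\beta$,

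$$v=\frac{n_\zeta}{u\cdot a_{j,n}}\,a_{j,n}+O_P\big(n^{-\min(1/2,\ 1-\beta/\gamma)}\big).$$

Every candidate is thus within the stated error of a column, up to sign, and every column has a candidate. This error is $o_P(1/\log n)$. With probability tending to one, Step 3 keeps exactly one candidate for each column. ∎

*Proof of ii):* Fix $A$, and let $A'$ differ from it in one column, by a distance $\theta$.

First take $\boldsymbol\xi\sim N(0,\sigma^2I)$, with $\sigma$ small enough for this law to be in the class. Conditioning on $\mathbf S$ bounds the Kullback–Leibler divergence between the two samples by $Cn\theta^2$. By (F3), $\alpha(\gamma,\delta)\le1/2$.

Now let $\omega=\omega_j>0$ and $0<\beta<\min(\omega,\gamma)$. Set

$$M=\gamma^{-1}\log n,\qquad\theta=n^{-(1-\beta/\gamma)}M^{-m-1}.$$

Apply Theorem 4 to column $j$. It gives two noise densities, $(1-\varepsilon)\mu+q$ and $(1-\varepsilon)\mu+q'$, under which the models with $A$ and $A'$ coincide. Their tails may be too heavy for the class. We therefore move the mass of $q$ and $q'$ in $\{\|x\|>M\}$ to the origin. The new noises satisfy

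$$Ee^{\gamma\|\boldsymbol\xi\|}\le(1-\varepsilon)(1+\delta/2)+\varepsilon+C\theta M^me^{(\gamma-\beta)M}\le1+\delta/2+C/M,$$

so they belong to the class for large $n$.

The mass moved is at most $C\theta M^me^{-\beta M}=C/(nM)$. Hence the two samples are within $C/M=o(1)$ in total variation. By (F3), $\alpha(\gamma,\delta)\le1-\beta/\gamma$. Let $\beta\uparrow\min(\omega,\gamma)$. ∎

*Proof of iii):* If $\omega\ge\gamma$, this follows from ii). If $\omega<\beta<\gamma$, every $c_j$ has a zero with $|\mathrm{Im}\,\zeta|<\beta$, so i) applies for some $T$ and all small $\delta$. Let $\beta\downarrow\omega$. If $\gamma>2\omega$, the choice $\beta=\gamma/2$ suffices. Under the last condition of iii), one value of $T$ works for all $\beta\in(\omega,\gamma)$. ∎

For example, let all sources be Bernoulli($q$) with $q<1/2$. The zeros lie at distance $\omega=\log\{(1-q)/q\}$ from the real axis. All three rows of the table in Section I then occur, and for each $\gamma$ the exponent is exact for all small $\delta$.

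We can now return to the scale model of [4], with $r$ held fixed.

**Corollary:** Let $\boldsymbol\xi=r\mathbf N$, where $\mathbf N$ ranges over all laws with $Ee^{|u\cdot\mathbf N|}\le2$ for every unit $u$.

i) The matrix $A$ is identifiable for some $r>0$ if and only if no source has an entire zero-free cf.

ii) If every $c_j$ is entire and has a zero of modulus less than $1/(2r)$, then $\tilde A$, with $T=\beta=1/(2r)$, is $\sqrt n$-consistent. This condition holds for all small $r$ if the sources are non-Gaussian and $E\exp(|S_j|^{1+\epsilon})<\infty$ for some $\epsilon>0$.

*Proof:* The noise class is $\mathcal N(1/r,1)$, and $G$ is the disc of radius $1/r$. Part i) follows from Theorem 2, and the first claim of ii) follows from Theorem 3(i). Under the last moment condition, $c_j$ is entire of finite order. If it had no zero, Hadamard's factorization theorem and (F2) would make $S_j$ Gaussian. ∎

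Symmetric $\pm1$ sources therefore keep the $\sqrt n$ rate for every fixed $r<1/\pi$. A single Poisson source destroys identifiability for every $r>0$.

## V. Conclusion

The cost of small noise of unknown law depends on its tail. For non-Gaussian sources and vanishing noise with $p$ moments, the cost is at most of order $r^p$, and some sources incur it. For small fixed noise with exponential tails, non-Gaussianity is no longer the right condition on the sources. The zero-free strip takes its place: identifiability begins at $\gamma=\omega$. For sources with an exponential moment of order above $\gamma$, the $\sqrt n$ rate begins at $\gamma=2\omega$.

We have not settled identifiability at $\gamma=\omega$. For fixed noise and sources with heavier tails than Theorem 3 allows, we have proved consistency but no rate. We make no claim about computational cost or dependence on $m$.

## Appendix

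The following result shows that small noise can exactly absorb a small change in the direction of a source. The tail of this noise is governed by the zero-free strip.

**Theorem 4:** Let $S$ have cf. $\varphi$ and width $\omega_S$, defined as in Section III-A. Let $0<\beta<\omega_S$ and $\gamma,\delta>0$, and suppose that $Ee^{\gamma'|S|}<\infty$ for some $\gamma'>\gamma$. Fix a unit vector $a\in\mathbb R^m$. Then there are a constant $C$ and a probability density $\mu$ with $\int e^{\gamma\|x\|}\mu\le1+\delta/2$ that have the following property.

For every unit $a'$ with $\theta=\|a-a'\|$ sufficiently small, there are $0\le\varepsilon\le C\theta$ and functions

$$0\le q(x),\ q'(x)\le C\theta e^{-\beta\|x\|}$$

such that $(1-\varepsilon)\mu+q$ and $(1-\varepsilon)\mu+q'$ are probability densities. If $\boldsymbol\xi$ and $\boldsymbol\xi'$ have these densities and are independent of $S$, then $aS+\boldsymbol\xi$ and $a'S+\boldsymbol\xi'$ have the same law.

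*Proof:* Rotate so that $a$ is the first coordinate vector. Choose $\beta<\beta_1<\beta_2<\omega_S$. Since $Ee^{\beta_2|S|}<\infty$, we may assume that $\gamma'\ge\beta_2$.

*Step 1: A bound on $1/\varphi$.* The function

$$U(w)=\log\{Ee^{\gamma'|S|}/|\varphi(w)|\}$$

is nonnegative and superharmonic in $|\mathrm{Im}\,w|<\gamma'$. It is harmonic in $|\mathrm{Im}\,w|<\beta_2$. For real $t$, Harnack's inequality gives

$$cU(t)\le U(w)\le CU(t)\qquad(|w-t|\le\beta_1). \tag{11}$$

The Green function of the wider strip is

$$\Gamma_t(w)=\log\Big|\coth\frac{\pi(w-t)}{4\gamma'}\Big|.$$

It is harmonic away from $t$, vanishes on the boundary of the strip and at infinity, and is bounded on $|w-t|=\beta_1$ uniformly in $t$. By (11) and the minimum principle, $U\ge cU(t)\Gamma_t$ outside that circle.

For $|t|>\beta_1$, evaluate this at $w=0$ and use $\log\coth x\ge2e^{-2x}$. We obtain $U(t)\le Ce^{\pi|t|/(2\gamma')}$. By continuity, this holds for $|t|\le\beta_1$ as well. A second use of (11) gives

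$$|1/\varphi(t+iy)|\le\exp\{Ce^{\pi|t|/(2\gamma')}\}\qquad(|y|\le\beta_1). \tag{12}$$

*Step 2: A small noise whose cf. offsets (12).* Put $\gamma_1=\max(\gamma,\beta_1)<\gamma'$, and choose

$$\frac{\pi}{2\gamma'}<\kappa<\frac{\pi}{2\gamma_1}.$$

For $\eta>0$, let $h(t)=\exp\{-(\eta/2)\cosh2\kappa t\}$. Its Fourier transform $f$ is real and even. Let $Y$ have density $f^2/\int f^2$. Its cf. is proportional to

$$h*h(t)=\int h(t/2+x)h(t/2-x)\,dx=\int e^{-\eta\cosh(\kappa t)\cosh(2\kappa x)}\,dx.$$

In terms of the Bessel function $K_0(z)=\int_0^\infty e^{-z\cosh x}dx$, this says that

$$c_Y(w)=K_0(\eta\cosh\kappa w)/K_0(\eta).$$

Since $\mathrm{Re}\cosh\kappa(t+iy)=\cosh(\kappa t)\cos(\kappa y)$, this function is holomorphic for $|y|<\pi/(2\kappa)$, and

$$|c_Y(t+iy)|\le C\exp\{-ce^{\kappa|t|}\}\qquad(|y|\le\gamma_1), \tag{13}$$

with constants depending on $\eta$. By (F1), $Ee^{\gamma_1|Y|}<\infty$.

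Because $K_0(x)\sim\log(1/x)$ as $x\downarrow0$,

$$E\cosh\gamma Y=K_0(\eta\cos\kappa\gamma)/K_0(\eta)\to1\qquad(\eta\downarrow0).$$

By the Cauchy–Schwarz inequality, $(E\sinh\gamma|Y|)^2\le(E\cosh\gamma Y)^2-1$. Hence $Ee^{\gamma|Y|}\to1$.

Fix $\eta$ so that $(Ee^{\gamma|Y|})^m\le1+\delta/2$. Let $\mu$ be the joint density of $m$ independent copies of $Y$, and let $c_\mu$ be its cf. Then $\mu$ has the required moment bound, and $\int e^{\beta\|x\|}\mu<\infty$.

*Step 3: Division.* Put

$$\Phi(z)=\frac{\varphi(a'\cdot z)}{\varphi(a\cdot z)}-1.$$

The derivative $\varphi'$ is bounded in $|\mathrm{Im}\,w|\le\beta_1$. By (12), for $z=t+iy$ with $\|y\|\le\beta_1$,

$$|\Phi(z)|\le C\theta\|z\|\exp\{Ce^{\pi|t_1|/(2\gamma')}\}.$$

The product $c_\mu\Phi$ is holomorphic near this tube. By (13) and the choice of $\kappa$, it is bounded there by $C\theta e^{-\|t\|}$. Define

$$\nu(x)=(2\pi)^{-m}\int c_\mu(t)\Phi(t)e^{-it\cdot x}\,dt.$$

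Shifting the contour to $y=-\beta_1x/\|x\|$ gives $|\nu(x)|\le C\theta e^{-\beta_1\|x\|}$. The function $\nu$ is real by conjugate symmetry, and $\int\nu=\Phi(0)=0$.

*Step 4: Positivity.* Let $\ell$ be the probability density proportional to $e^{-\beta\|x\|}$. The triangle inequality and the bounds above give

$$c_*e^{-\beta\|x\|}\le\mu*\ell(x)\le Ce^{-\beta\|x\|},\qquad|\nu(x)|+|\nu*\ell(x)|\le C_*\theta e^{-\beta\|x\|},$$

for positive constants $c_*$ and $C_*$. Take $\varepsilon=C_*\theta/c_*$, which is below one for small $\theta$, and set

$$q'=\varepsilon\,\mu*\ell,\qquad q=q'+(1-\varepsilon)\nu+\varepsilon\,\nu*\ell.$$

Both functions are nonnegative, have integral $\varepsilon$, and satisfy the stated bound. With $c_\ell$ the cf. of $\ell$, the two noises have cfs.

$$c_{\xi'}=c_\mu\,(1-\varepsilon+\varepsilon c_\ell),\qquad c_\xi=c_{\xi'}\,(1+\Phi).$$

Therefore $\varphi(a\cdot t)\,c_\xi(t)=\varphi(a'\cdot t)\,c_{\xi'}(t)$ for all real $t$. ∎
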